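# A Local Formula for the Fairness of Lattice Quantum Models under Depolarizing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fairness of a quantum decision model is governed by its Lipschitz constant $K^*$. When all $n$ qubits are measured, the algorithm of Guan, Fang and Ying computes it in doubly exponential time. We study arbitrary circuits of local unitary gates on a lattice of fixed dimension, with depolarizing noise of a fixed rate $p>0$ after every layer and all qubits read out. For large $n$ and every depth, we prove that $K^*=\operatorname{erf}\sqrt{\Sigma/8}\pm1/\log n$, where $\Sigma$ is computed from blocks of polylogarithmically many qubits. The formula also holds for the trace-norm contraction coefficient and, beyond a depth of order $\log\log n$, for unital gates and partial readouts. As a consequence, the contraction coefficient of every such unitary circuit falls from near one to near zero within a number of layers independent of $n$. For these circuits we approximate $K^*$, with a bias kernel, in time $2^{n^{o(1)}}$, and in quasi-polynomial time at depth $\Omega(\log n)$. A polynomial-time test locates the onset of fairness to within $O(\log\log n)$ layers.

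## 1 Introduction

**Fairness of Quantum Models**: Individual fairness asks that similar individuals receive similar decisions [1]. Guan, Fang and Ying [2] formulated this requirement for quantum machine learning. They showed that it is equivalent to a bound on the Lipschitz constant $K^*$ of the model, which is the largest distance between two of its output distributions. They computed $K^*$, together with a pair of inputs exposing the bias, and proved that adding noise to a noiseless model never increases it.

**Many Outcomes and Local Noise**: Two questions remain at the scale of actual devices. The first is cost. The algorithm of [2] solves a $2^n$-dimensional eigenvalue problem for every subset of outcomes, so it takes doubly exponential time if every qubit is measured and passed to a classical decision rule. The second is the size of the effect of noise. Global depolarizing noise multiplies $K^*$ by $1-p$ [2]. No such rule holds in general for noise on individual qubits, because inputs can be encoded against it.

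**Contributions of This Paper**: We answer both questions asymptotically for circuits on a lattice of fixed dimension, with depolarizing noise of a fixed rate $p$ after each layer. The rate may be arbitrarily small. The gates may vary freely in space and time, and the inputs may be entangled in any way. We summarize the results for unitary gates and no discarded qubits.

1. ***Local Formula***: Up to $1/\log n$, the constant $K^*$ equals $\operatorname{erf}\sqrt{\Sigma/8}$, where $\Sigma$ adds up independent optimizations over blocks of polylogarithmic size. Inputs that are products over such blocks attain this value (Theorem 1).
2. ***Effect of Noise***: Up to the same error in $K^*$, each further layer of noise multiplies $\operatorname{erf}^{-1}(K^*)$ by at most $1-p$, and this factor is optimal (Theorem 2). The contraction coefficient of every circuit in the class has a cutoff with a window of constant width (Corollary 1).
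3. ***Algorithms***: We approximate $K^*$ and find a bias kernel in time $2^{n^{o(1)}}$, which becomes quasi-polynomial at depth $\Omega(\log n)$ (Theorem 3). With a slack of $O(\log\log n)$ layers, fairness can be tested in polynomial time (Theorem 4).

Theorems 1–4 also cover unital gates and partial readouts beyond a depth of order $\log\log n$, with the running time stated in Theorem 3. For that larger class, in dimension at least two, the Exponential Time Hypothesis rules out polynomial-time approximation of $K^*$ (Theorem 5).

### 1.1 Related Works and Challenges

**Contraction Coefficients:** $K^*$ is the trace-norm contraction coefficient of the model. Delsol et al. [3] proved that approximating this coefficient within a certain constant factor is NP-hard, even for explicitly given unital quantum-classical channels. The semidefinite hierarchies of [3,4] have size at least polynomial in the dimension $2^n$.

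**Noisy Circuits:** Depolarized circuits forget their input by depth $O(p^{-1}\log n)$ [5]. This bound ignores the gates, so it does not say when a given circuit forgets. For random circuits under more general noise, forgetting has been studied for inputs chosen independently of the gates [6,7]. Closest to our setting, Nelson et al. [8,9] used local convergence to the maximally mixed state to sample from noisy lattice circuits with a product input. Verification requires an optimization over all inputs, which those algorithms do not perform.

**Cutoff:** Kastoryano, Reeb and Wolf [10] introduced cutoff for quantum Markov chains. They proved it for certain tensor-power dynamics and for graph-state preparation, and Vernier [11] studied quadratic fermionic systems. For the classical lattice Ising model, Lubetzky and Sly proved cutoff by reducing global total variation to local $L^2$ distances [12], and later obtained a constant window [13]. We borrow the idea of this reduction. Their proofs use couplings of classical update histories, which are not available here.

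**Challenges:** There are two obstacles. First, the output could carry information that no small region reveals. We exclude this with a differential inequality for entropy, combined with the shifted grids of [14]. Second, entanglement between distant regions could increase the bias. We bound its effect with an $L^2$ version of correlation rounding [15,16]. We also use King's hypercontractive inequality [17], Matsumoto's reverse test [18] and Pauli path truncation [19,20].

## 2 Lattice Decision Models

Fix integers $m,r\ge1$ and a rate $p\in(0,1)$, and put $\gamma=-\log(1-p)$. Logarithms are natural. Implicit constants depend only on $m,r,p$, and all results assume $n\ge n_0(m,r,p)$.

**Input State:** The qubits occupy a set $\Lambda\subset\mathbb Z^m$ of size $n$, with distances in the maximum norm. Let $\tau$ be the normalized trace and $\|X\|_q=(\tau|X|^q)^{1/q}$. We rescale states so that $\tau(\rho)=1$. The maximally mixed state is then $I$, and the trace distance is $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

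A channel is a completely positive map preserving $\tau$. It is *unital* if it maps $I$ to $I$. Adjoints refer to the inner product $\tau(X^\dagger Y)$, for which the Pauli strings are orthonormal. The weight of a string $P$ is $|P|$.

The channel $\mathcal R_S$ replaces the qubits in $S$ by maximally mixed ones, and $\mathcal R$ replaces all qubits. Each $\mathcal R_S$ is an orthogonal projection. We identify $X$ with $X\otimes I$, so the marginal of $\rho$ on $S$ is $\mathcal R_{\Lambda\setminus S}\rho$.

**Noisy Circuit:** A *gate* is a unital channel on a set of diameter at most $r$. Define $\mathcal T_\theta(P)=e^{-\theta|P|}P$, so that $\mathcal T_\gamma$ depolarizes every qubit with probability $p$. A *layer* is a channel $\mathcal T_\gamma\mathcal G$, where $\mathcal G$ is a tensor product of gates on disjoint sets.

**Readout:** A readout $\mathcal M$ treats each qubit in one of three ways. A *measured* qubit is dephased in the computational basis, a *discarded* qubit is replaced by $I$, and a *free* qubit is left alone.

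**Definition 1.** A *lattice model* of depth $t\ge1$ is a channel
$$\mathcal A=\mathcal M\,\mathcal T_\gamma\mathcal G_t\cdots\mathcal T_\gamma\mathcal G_1 .$$
It is *standard* if its gates are unitary and no qubit is discarded.

Without free qubits, this is a decision model in the sense of [2], and $D$ on its outputs is total variation distance. With all qubits free, $D$ on the outputs is the largest total variation distance over all measurements.

**Example 1.** The rotation and entangling circuit on a ring used in [2], with depolarizing noise after every layer, is a lattice model with $m=1$ and $r=2$: fold the ring onto a line. Additional bit flips and phase flips can be absorbed into the gates. Amplitude damping, long-range pooling gates and circuits with only one noisy layer are not covered.

## 3 Defining Fairness and Local Signals

**Definition 2 ([2]).** For $0<\varepsilon,\delta\le1$, a model $\mathcal A$ is *$(\varepsilon,\delta)$-fair* if $D(\rho,\sigma)\le\varepsilon$ implies $D(\mathcal A\rho,\mathcal A\sigma)\le\delta$.

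By [2], this holds exactly when $\delta\ge K^*\varepsilon$, where
$$K^*=K^*(\mathcal A)=\max_{\rho,\sigma}D(\mathcal A\rho,\mathcal A\sigma).$$
Orthogonal pure states $\psi,\phi$ with $D(\mathcal A\psi,\mathcal A\phi)>\delta/\varepsilon$ form a *bias kernel*. For every state $\sigma$, the inputs $\varepsilon\psi+(1-\varepsilon)\sigma$ and $\varepsilon\phi+(1-\varepsilon)\sigma$ then violate fairness.

**Blocks:** Set
$$\ell=\lceil\log n\rceil,\qquad W=2r\ell^2,\qquad J=\ell^5,\qquad V=(WJ)^m .$$
For $u\in\{0,\dots,J-1\}$, define the *corridor*
$$C_u=\{x\in\Lambda:\ \lfloor x_i/W\rfloor\equiv u \ (\mathrm{mod}\ J)\text{ for some }i\}.$$
Each qubit lies in at most $m$ corridors. The cubes between the strips of $C_u$ divide $\Lambda\setminus C_u$ into a family $\mathcal B_u$ of nonempty *blocks*. Let $B^+$ be the set of qubits within distance $W/2$ of a block $B$. For fixed $u$, the sets $B^+$ are disjoint and have size at most $V=O(\log^{7m}n)$.

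**Definition 3.** The *signal* of a set $S$ and the *total signal* are
$$v_S=\max_{\rho,\sigma}\|\mathcal R_{\Lambda\setminus S}\mathcal A(\rho-\sigma)\|_2^2,\qquad \Sigma=\max_u\sum_{B\in\mathcal B_u}v_B .$$

Write $\operatorname{spr}(O)=\lambda_{\max}(O)-\lambda_{\min}(O)$. By duality,
$$\sqrt{v_S}=\max\{\operatorname{spr}(\mathcal A^\dagger g):\ g\text{ Hermitian on }S,\ \|g\|_2\le1\}.\tag{1}$$
In particular, $v_S$ is attained by two orthogonal eigenvectors.

**Locality:** Suppose that $S^+$ contains the $rt$-neighborhood of $S$. Let $\mathcal A_S$ be the channel that runs the model on $S^+$, omitting gates not contained in $S^+$, and outputs the marginal on $S$. An observable on $S$, evolved backwards, only meets gates inside $S^+$. Hence $\mathcal A_S$ produces the true marginal. For the same reason, sets with disjoint neighborhoods have a product channel as their joint marginal. Thus, for $t\le\ell^2$,
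$$\mathcal R_{C_u}\mathcal A=\bigotimes_{B\in\mathcal B_u}\mathcal A_B,\tag{2}$$
where inputs outside the sets $B^+$ are ignored.

Finally, put
$$\nu_0=\ell^{-140},\qquad s_0=\lceil\gamma^{-1}\log(24V/\nu_0)\rceil,\qquad t_0=3s_0+1=\Theta(\log\log n).$$
Let $t_1=\Theta((\log n)^{1/(m+1)})$ be the largest integer $t$ with $\gamma t(2rt+1)^m\le\frac14\log n$. A lattice model is *admissible* if it is standard or has depth at least $t_0$.

## 4 Characterizing Fairness

### 4.1 The Lipschitz Constant and the Total Signal

Let $G(x)=\operatorname{erf}\sqrt{x/8}$. This is the total variation distance between two Gaussians of unit variance whose means differ by $\sqrt x$.

**Theorem 1.** *Every admissible lattice model satisfies*
$$|K^*-G(\Sigma)|\le\frac1{\log n}.$$
*Moreover, there are orthogonal pure states $\psi,\phi$, both products over a common partition of $\Lambda$ into sets of at most $V$ qubits, with $D(\mathcal A\psi,\mathcal A\phi)\ge K^*-1/\log n$.*

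*Proof (Outline).* After $t_0$ layers, each block has an output very close to $I$. For a product of such channels, product inputs are nearly optimal, and the central limit theorem gives the value $G$. If $\Sigma$ is large, this already forces $K^*$ close to one. Otherwise, an entropy argument shows that some corridor can be erased with almost no change to the output. The details are in Appendices A–C. ∎

**Example 2.** Suppose that all gates are identities, no qubit is discarded and $t\ge t_0$. Put $\mu=(1-p)^{2t}$. Strings of weight one contribute at most $4|B|\mu$ to $v_B$, with equality for the inputs $|0\cdots0\rangle$ and $|1\cdots1\rangle$. The other strings contribute $O(|B|^2\mu^2)$. Hence $\Sigma=(1+o(1))4n\mu$, and
$$K^*=\operatorname{erf}\big((1-p)^t\sqrt{n/2}\big)+o(1).$$

### 4.2 Fairness and Noises

The next theorem is a counterpart, for local noise, of the rule $K^*\mapsto(1-p)K^*$ for global noise.

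**Theorem 2.** *Let $\mathcal A$ be admissible, and obtain $\mathcal A'$ by inserting $s$ further layers before the readout. Assume that either*

1. *the new gates are identities and the readout is unchanged, or*
2. *all qubits of $\mathcal A$ are free, in which case the new gates and the new readout are arbitrary.*

*Then, for every $x\ge0$,*
$$K^*(\mathcal A)\le\operatorname{erf}(x)-\frac1{\log n}\quad\Longrightarrow\quad K^*(\mathcal A')\le\operatorname{erf}\big((1-p)^sx\big)+\frac1{\log n}.$$

*Proof (Outline).* Each layer multiplies the signals by at most $(1-p)^2$, after a slight enlargement of the blocks. See Appendix C. ∎

Example 2 shows that the factor $1-p$ cannot be lowered.

**Corollary 1 (Cutoff).** *Take any infinite sequence of layers with unitary gates. Let $T(\alpha)$ be the least $t$ such that the first $t$ layers have trace-norm contraction coefficient at most $\alpha$. For $2/\log n\le\alpha\le1/2$, we have $T(1-\alpha)>t_1$ and*
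$$T(\alpha)-T(1-\alpha)\le\left\lceil\frac1\gamma\log\frac{\operatorname{erf}^{-1}(1-\alpha/2)}{\operatorname{erf}^{-1}(\alpha/2)}\right\rceil .$$

*Proof.* The first claim follows from Lemma 3(b) in Appendix A. For the second, apply Theorem 2 at depth $T(1-\alpha)$, with all qubits free and $x=\operatorname{erf}^{-1}(1-\alpha/2)$. ∎

The depth of the transition tends to infinity with $n$. Its width is $O(p^{-1}\log(1/\alpha))$, whatever the gates are.

## 5 Fairness Verification

**Problem 1.** Given a lattice model and thresholds with $|\delta/\varepsilon-K^*|>2/\log n$, decide whether the model is $(\varepsilon,\delta)$-fair. If it is not, return a bias kernel.

As in [2], we count arithmetic operations and use standard matrix decompositions. We omit the time needed to read the circuit.

### 5.1 Computing the Lipschitz Constant

By Theorem 1, it suffices to solve (1) on each block. The observable $g$ has up to $4^V$ coordinates, but noise leaves far fewer relevant directions.

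**Algorithm 1: LocalLipschitz($\mathcal A$)**

1. If $t>\ell^2$, return $0$ and two distinct basis states. If $\mathcal A$ is standard and $t\le t_1$, return $1$ and the states from Lemma 3(b).
2. For every $u$ and every $B\in\mathcal B_u$:
   - Write $\mathcal A_B=\mathcal W\Psi$, where $\Psi$ consists of the first $s_0$ layers.
   - Let $Y$ be the real span of the left singular vectors of $\mathcal W$, in the Pauli basis, with singular value above $1/n$.
   - Maximize $\operatorname{spr}(\mathcal A_B^\dagger g)$ over a $1/n$-net of the unit ball of $Y$. Record the maximum $a_B$ and orthogonal extreme eigenvectors $\psi_B,\phi_B$.
3. Choose $u$ to maximize $\hat\Sigma=\sum_{B\in\mathcal B_u}a_B^2$, among those with $\mathcal B_u\ne\emptyset$. Return $G(\hat\Sigma)$, $\bigotimes_B\psi_B$ and $\bigotimes_B\phi_B$, with the remaining qubits in $|0\rangle$.

**Theorem 3.** *For an admissible model, Algorithm 1 returns $K^*$ to within $2/\log n$ and two orthogonal pure states with output distance at least $K^*-2/\log n$. It therefore solves Problem 1. For $t\ge t_0$, its running time is*
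$$\exp\Big((\log n)^{O(1+(\log n)/t)}\Big),$$
*which is quasi-polynomial when $t=\Omega(\log n)$. For standard models, it is $2^{n^{o(1)}}$ at every depth.*

*Proof.* See Appendix D. ∎

### 5.2 A Polynomial-Time Fairness Test

Let $\mathcal A^-$ be $\mathcal A$ without its first $t_0$ layers. Giving up these layers lets us replace (1) by a singular value. We write $\|\cdot\|_{a\to b}$ for induced norms.

**Algorithm 2: FairTest($\mathcal A$)**

1. If $t>\ell^2$, return **fair**.
2. For every block, estimate $\xi_B=\|\mathcal A_B^--\mathcal R\|_{2\to2}$ by keeping the Pauli paths of total weight at most $h_0=\lceil2\gamma^{-1}\log n\rceil$. Call the estimate $\hat\xi_B$.
3. Return **fair** if $\max_u\sum_{B\in\mathcal B_u}\hat\xi_B^2\le\ell^2$, and **biased** otherwise.

**Theorem 4.** *On lattice models of depth $t\ge2t_0$, Algorithm 2 runs in time polynomial in $n$. If it returns* **fair**, *then $K^*(\mathcal A)\le2/\log n$. If it returns* **biased**, *then $K^*(\mathcal A^-)\ge1-2/\log n$.*

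*Proof.* See Appendix D. ∎

To locate the onset of fairness, let $\mathcal A_t$ consist of the last $t$ layers and the readout of a standard model. Then $K^*(\mathcal A_t)$ is nonincreasing in $t$. Suppose that $t^*\ge2t_0$ is the first depth at which the test returns **fair**. Lemma 3(b) gives $t^*>2t_0$, so the test returned **biased** at depth $t^*-1$. Hence $K^*(\mathcal A_t)\le2/\log n$ for $t\ge t^*$, and $K^*(\mathcal A_t)\ge1-2/\log n$ for $t<t^*-t_0$.

For general lattice models, polynomial time is unlikely to suffice for approximating $K^*$ itself.

**Theorem 5.** *Let $m\ge2$, let $p$ be rational, and assume the Exponential Time Hypothesis. There is a constant $c>0$ such that no polynomial-time algorithm approximates $K^*$ within $c$ for all lattice models of depth $\Theta(\log n)$.*

*Proof.* See Appendix E. The instances use non-unitary gates and discard qubits. ∎

## 6 Conclusion

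For admissible lattice models, fairness depends asymptotically on one additive, local quantity. This identifies nearly optimal bias kernels, gives the sharp rate at which local noise improves fairness, and removes the enumeration of outcome sets from verification.

The results are asymptotic. We have not optimized the block size or implemented the algorithms, and the present constants are too large for current devices. Non-unital noise and long-range architectures remain open. So does the existence of a quasi-polynomial algorithm for standard models at depths between $t_1$ and $\log n$.

## References

1. C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.
2. J. Guan, W. Fang, M. Ying. Verifying fairness in quantum machine learning. CAV 2022. arXiv:2207.11173.
3. I. Delsol, O. Fawzi, J. Kochanowski, A. Ramachandran. Computational aspects of the trace norm contraction coefficient. arXiv:2507.16737.
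4. H. Ta, H. A. Tran. A sum-of-squares hierarchy with quadratic convergence for quantum channel coding. arXiv:2609.09629.
5. D. Aharonov, M. Ben-Or, R. Impagliazzo, N. Nisan. Limitations of noisy reversible computation. arXiv:quant-ph/9611028.
6. A. A. Mele et al. Noise-induced shallow circuits and the absence of barren plateaus. arXiv:2403.13927.
7. On the complexity of random circuit sampling under general single-qubit noise. arXiv:2612.34989.
8. J. Nelson, J. Rajakumar, M. J. Gullans. Limitations of noisy geometrically local quantum circuits. arXiv:2510.06346.
9. J. Nelson, J. Rajakumar, C. Yin, Y. F. Zhang, M. J. Gullans. A polynomial-time classical sampler for noisy quantum circuits from statistical mechanics. arXiv:2610.00548.
10. M. J. Kastoryano, D. Reeb, M. M. Wolf. A cutoff phenomenon for quantum Markov chains. arXiv:1111.2123.
11. E. Vernier. Mixing times and cutoffs in open quadratic fermionic systems. arXiv:2004.11788.
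12. E. Lubetzky, A. Sly. Cutoff for the Ising model on the lattice. Invent. Math. 191, 2013.
13. E. Lubetzky, A. Sly. Information percolation and cutoff for the stochastic Ising model. J. Amer. Math. Soc. 29, 2016.
14. D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM 32, 1985.
15. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
16. F. Brandão, A. Harrow. Product-state approximations to quantum ground states. STOC 2013.
17. C. King. Hypercontractivity for semigroups of unital qubit channels. Commun. Math. Phys. 328, 2014.
18. K. Matsumoto. A new quantum version of f-divergence. arXiv:1311.4722.
19. D. Aharonov, X. Gao, Z. Landau, Y. Liu, U. Vazirani. A polynomial-time classical algorithm for noisy random circuit sampling. STOC 2023.
20. T. Schuster, C. Yin, X. Gao, N. Y. Yao. A polynomial-time classical algorithm for noisy quantum circuits. arXiv:2407.12768.
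21. R. Horn, C. Johnson. *Topics in Matrix Analysis*, Section 3.3. Cambridge University Press, 1991.
22. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63, 2001.
23. I. Dinur. The PCP theorem by gap amplification. J. ACM 54, 2007.
24. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. 43, 1991.
25. N. Alon, F. Chung, R. Graham. Routing permutations on graphs via matchings. SIAM J. Discrete Math. 7, 1994.

# Appendix

## A Local Mixing

We use three known facts.

- Unital channels contract every norm $\|\cdot\|_q$ with $1\le q\le\infty$.
- *Hypercontractivity* [17]: $\|\mathcal T_\gamma X\|_{q'}\le\|X\|_q$ whenever $1<q\le q'$ and $q'-1\le e^{2\gamma}(q-1)$.
- *Horn's inequality* [21]: decreasingly ordered singular values satisfy $\sum_j\varsigma_j(A_1\cdots A_s)^q\le\sum_j\prod_i\varsigma_j(A_i)^q$ for all $q>0$.

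**Lemma 1.** *Let $\Psi$ consist of $s$ layers on at most $N$ qubits. Then:*

(a) $\|\Psi-\mathcal R\|_{2\to2}\le e^{-\gamma s}$.

(b) $\sum_j\varsigma_j(\Psi)^q\le(1+3e^{-\gamma sq})^N$ *for all $q>0$.*

(c) *The $1\to2$ and $2\to\infty$ norms of $\Psi$ and $\Psi^\dagger$ are at most $2^{Ne^{-2\gamma s}}$.*

*Proof.* Each layer fixes $I$, preserves tracelessness and contracts the $2$-norm of traceless operators by $e^{-\gamma}$. This gives (a).

For (b), we have $\varsigma_j(\mathcal T_\gamma\mathcal G)\le\varsigma_j(\mathcal T_\gamma)$. Horn's inequality bounds the sum by $\sum_Pe^{-\gamma sq|P|}$.

For (c), iterating hypercontractivity gives $\|\Psi X\|_q\le\|X\|_2$ with $q=1+e^{2\gamma s}$. Also, $\|\cdot\|_\infty\le2^{N/q}\|\cdot\|_q$. The same argument applies to $\Psi^\dagger$, since adjoints of unital channels are unital channels. The $1\to2$ bounds follow by duality. ∎

Call a unital channel $\mathcal F$ between qubit registers *$\nu$-weak* if
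$$\|\mathcal F\rho-I\|_\infty\le\nu\ \text{ for all states }\rho,\qquad\sum_{P\ne I}\|\mathcal F^\dagger P\|_\infty^2\le\nu .$$
For $0\le\theta\le\gamma$, let $\mathcal A^\theta$ be the model with its last noise channel replaced by $\mathcal T_\theta$. The readout commutes with the noise, so $\mathcal A^\theta=\mathcal T_\theta\mathcal A^0$.

**Lemma 2.** *If $t\ge t_0$ and $|S^+|\le V$, then $\mathcal A^\theta_S$ is $\nu_0$-weak.*

*Proof.* Write $\mathcal A_S^\theta=\mathcal U\Psi_3\Psi_2\Psi_1$, where each $\Psi_i$ has $s_0$ layers and $\mathcal U$ is a unital channel. Then
$$\mathcal A_S^\theta-\mathcal R=\mathcal U\Psi_3(\Psi_2-\mathcal R)\Psi_1 .$$
Since $24Ve^{-\gamma s_0}\le\nu_0$, the norms in Lemma 1(c) are at most $2$. Therefore $\|\mathcal A_S^\theta\rho-I\|_\infty\le4e^{-\gamma s_0}\le\nu_0$.

Using $\|\Psi_1^\dagger\|_{2\to\infty}\le2$ and Lemma 1(b), we also get
$$\sum_{P\neq I}\|(\mathcal A_S^\theta)^\dagger P\|_\infty^2\le4\sum_j\varsigma_j(\Psi_2-\mathcal R)^2\le4\big((1+3e^{-2\gamma s_0})^V-1\big)\le\nu_0 .\qquad∎$$

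We record the elementary bounds
$$1-G(x)\le e^{-x/8},\qquad |G(x)-G(y)|\le|\sqrt x-\sqrt y| .\tag{3}$$

**Lemma 3.** (a) *If $t>\ell^2$, then $K^*$ and $G(\Sigma)$ are at most $1/n$.*

(b) *If the model is standard and $t\le t_1$, then $K^*$ and $G(\Sigma)$ are at least $1-1/n$. The bound on $K^*$ is achieved by orthogonal pure states that are products over the sets $B^+$ of one family $\mathcal B_u$.*

*Proof.* (a) On all $n$ qubits, apply Lemma 1(c) to the first half of the circuit and Lemma 1(a) to the second. This gives $\|\mathcal A(\rho-\sigma)\|_2\le4e^{-\gamma t/2}\le n^{-2}$. Hence $K^*\le n^{-2}$ and $\Sigma\le n^{-3}$.

(b) Choose $u$ with $|C_u|\le n/2$, so that there are $N\ge n/(2V)$ blocks. Pick a qubit $i$ in each block $B$, and put $O_B=\mathcal A^\dagger Z_i$. During its backward evolution, this traceless observable is supported on at most $(2rt+1)^m$ qubits. The gates preserve its $2$-norm, so
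$$\|O_B\|_2\ge e^{-\gamma t(2rt+1)^m}\ge n^{-1/4}.$$
A traceless Hermitian operator satisfies $\operatorname{spr}(O)\ge2\|O\|_2$. Thus $\Sigma\ge2\sqrt n/V$ by (1), and (3) gives the bound on $G(\Sigma)$.

Let $\psi$ and $\phi$ be the products of the top and bottom eigenvectors of the $O_B$. Under either input, measuring the chosen $Z_i$ gives independent signs. The two expected sums differ by at least $2Nn^{-1/4}$. Hoeffding's inequality gives $D(\mathcal A\psi,\mathcal A\phi)\ge1-2e^{-\sqrt n/(4V)}\ge1-1/n$. ∎

## B Products of Weak Channels

In this appendix, $\mathcal F_1,\dots,\mathcal F_N$ are $\nu$-weak channels with $0<\nu\le1/64$. Put
$$\mathcal F=\bigotimes_j\mathcal F_j,\qquad v_j=\max_{\rho,\sigma}\|\mathcal F_j(\rho-\sigma)\|_2^2,\qquad x=\sum_jv_j,\qquad M=e^{2x}.$$
We write $\mathcal R_j$ for the reset of register $j$, at the input or at the output. It commutes with $\mathcal F$.

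**Lemma 4.** *For every state $\rho$:*

(a) $\|\mathcal F\rho\|_2^2\le M$.

(b) *There is a mixture $\rho'$ of product states with $\|\mathcal F\rho-\mathcal F\rho'\|_2\le4M\nu^{1/4}$.*

*Proof.* Put $f=\mathcal F\rho$. Take a Hermitian $O$ on input register $j$ with $\|O\|_\infty\le1$. Measure the effects $(I\pm O)/2$, and then reset that register. Let $z\in\{\pm1\}$ be the outcome, and let $f_z$ be the image under $\mathcal F$ of the resulting state. Then $\mathbb Ef_z=\mathcal R_jf$. Define
$$\Gamma_j=\max_O\ \mathbb E\|f_z-\mathcal R_jf\|_2^2 .$$
For every such $O$,
$$\mathcal F\mathcal R_j\big((O-\tau(O\rho))\rho\big)=\mathbb E\big[z(f_z-\mathcal R_jf)\big],\tag{4}$$
so the left side has squared $2$-norm at most $\Gamma_j$.

Let $\rho_j$ be the marginal of $\rho$ on register $j$, and put $X_j=\mathcal F_j\rho_j-I$. Since $\mathcal F_jI=I$, we have $\|X_j\|_2^2\le v_j$. Expand output register $j$ in Pauli strings, and write $A_P=\mathcal F_j^\dagger P$. This gives
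$$f=(I+X_j)\otimes\mathcal R_jf+E_j,\qquad E_j=\sum_{P\ne I}P\otimes\mathcal F\mathcal R_j\big((A_P-\tau(A_P\rho))\rho\big).\tag{5}$$
By (4) and weakness,
$$\|E_j\|_2^2\le\nu\Gamma_j,\qquad\|f-\mathcal R_jf\|_2^2\le2v_j\|\mathcal R_jf\|_2^2+2\nu\Gamma_j .\tag{6}$$

(a) For a measurement attaining $\Gamma_j$, orthogonality and (6) give
$$\|f\|_2^2\le(1+2v_j)\big(\|\mathcal R_jf\|_2^2+\Gamma_j\big)=(1+2v_j)\,\mathbb E\|f_z\|_2^2 .$$
Each $f_z$ is an output of the other $N-1$ channels. By induction, $\|f\|_2^2\le\prod_j(1+2v_j)\le M$.

(b) Run the following random process, starting from $\rho$. While the current state has an index $j$ with $\Gamma_j>M\nu^{-1/2}v_j$, perform an optimal measurement on register $j$ and reset it. A reset register has $\Gamma_j=0$ from then on, so the process stops within $N$ steps.

Consider a step with current output $f$, and put $\Delta=f-\mathcal R_jf$. By (6) and (a),
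$$\|\Delta\|_2^2\le2Mv_j+2\nu\Gamma_j\le4\sqrt\nu\,\Gamma_j .$$
The conditional expected increase of $\|f\|_2^2$ is $\Gamma_j-\|\Delta\|_2^2\ge\Gamma_j/2$. Since $\|f\|_2^2\le M$ throughout, summing over the steps gives
$$\mathbb E\sum\Gamma_j\le2M,\qquad\mathbb E\sum\|\Delta\|_2^2\le8M\sqrt\nu .$$
Along any run, the operators $\Delta$ are mutually orthogonal. Indeed, the one produced at register $j$ is annihilated by $\mathcal R_j$, while all later ones are fixed by $\mathcal R_j$. If $f^*$ is the final output, then $\mathcal F\rho-\mathbb Ef^*=\mathbb E\sum\Delta$. Jensen's inequality gives
$$\|\mathcal F\rho-\mathbb Ef^*\|_2^2\le8M\sqrt\nu .\tag{7}$$

Now fix a final state, and let $X_j,E_j$ refer to it. The stopping rule and (6) give $\|E_j\|_2^2\le M\sqrt\nu\,v_j$ for all $j$. Let $\mathcal R_{>j}$ reset the registers after $j$, and put
$$e_j=\mathcal R_{>j}f^*-\bigotimes_{i\le j}(I+X_i),\qquad e_0=0 .$$
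By (5),
$$e_j=e_{j-1}+\big(e_{j-1}\otimes X_j+\mathcal R_{>j}E_j\big).$$
The bracket is annihilated by $\mathcal R_j$, so it is orthogonal to $e_{j-1}$. Therefore
$$\|e_j\|_2^2+M\sqrt\nu\le(1+2v_j)\big(\|e_{j-1}\|_2^2+M\sqrt\nu\big),$$
and $\|e_N\|_2^2\le M^2\sqrt\nu$.

Let $\rho'$ be the expected product of the marginals of the final state. With (7), the total error is at most $(\sqrt{8M}+M)\nu^{1/4}\le4M\nu^{1/4}$. ∎

**Lemma 5.** *Let $f_j,f_j'$ be states within $\nu$ of $I$ in operator norm, and put $y=\sum_j\|f_j-f_j'\|_2^2$. Then, with an absolute implicit constant,*
$$D\Big(\bigotimes_jf_j,\bigotimes_jf_j'\Big)=G(y)+O(\sqrt\nu).$$

*Proof.* We may assume that $\nu$ is below a small absolute constant.

First consider classical distributions $\pi_\pm=\prod_j(1\pm z_j)\mu_j$, where each $z_j$ has mean zero under $\mu_j$ and $|z_j|=O(\nu)$. Put $y'=4\sum_j\mathbb E_{\mu_j}z_j^2$. The log-likelihood ratio is
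$$L=\sum_j\log\frac{1+z_j}{1-z_j}=\sum_j\big(2z_j+O(|z_j|^3)\big).$$
Under $\pi_\pm$, its summands are independent and of size $O(\nu)$. Its mean is $\pm(1+O(\nu))y'/2$ and its variance is $(1+O(\nu))y'$. The total variation distance equals $\pi_+(L>0)-\pi_-(L>0)$.

If $y'\ge\nu$, the Berry–Esseen theorem shows that this is $G(y')+O(\nu+\nu/\sqrt{y'})$. If $y'<\nu$, then $G(y')=O(\sqrt\nu)$, and Pinsker's inequality gives the same bound on the distance. In both cases, the distance is $G(y')+O(\sqrt\nu)$.

We now place the quantum distance between two such classical distances. On each register, put $w=(f_j+f_j')/2$ and $h=(f_j-f_j')/2$.

*Lower bound.* Measure in an eigenbasis $\{\Pi_i\}$ of $h$. The outcome laws are $(1\pm z)\mu$, where $\mu(i)=\tau(w\Pi_i)$ and $z(i)=\tau(h\Pi_i)/\mu(i)$. Here $\mathbb E_\mu z^2=(1+O(\nu))\|h\|_2^2$.

*Upper bound.* Following [18], diagonalize $w^{-1/2}hw^{-1/2}=\sum_iz(i)\Pi_i$, and put $\mu(i)=\tau(w\Pi_i)$. Preparing the state $w^{1/2}\Pi_iw^{1/2}/\mu(i)$ from the label $i$ maps $(1\pm z)\mu$ to $w\pm h$. Here $\mathbb E_\mu z^2=\tau(hw^{-1}h)=(1+O(\nu))\|h\|_2^2$.

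In both constructions, $\mathbb E_\mu z=0$, $|z|=O(\nu)$ and $y'=(1+O(\nu))y$. Since $yG'(y)$ is bounded, $G(y')=G(y)+O(\nu)$. Data processing completes the proof. ∎

**Proposition 1.** *The product channel satisfies*
$$G(x)-O(\sqrt\nu)\le K^*(\mathcal F)\le G(x)+O(\sqrt\nu)+4e^{2x}\nu^{1/4}.$$
*The lower bound is achieved by the products of pairs attaining the $v_j$.*

*Proof.* Lemma 5 gives the lower bound. It also bounds the output distance of any two product inputs by $G(x)+O(\sqrt\nu)$. Convexity extends this bound to mixtures of products. Now apply Lemma 4(b) to both inputs, and use $\|\cdot\|_1\le\|\cdot\|_2$. ∎

## C Proofs of Theorems 1 and 2

Let $H(\omega\|\omega')=\tau(\omega\log\omega-\omega\log\omega')$ be the relative entropy, and put $H(\omega)=H(\omega\|I)$. Jensen's inequality gives $0\le H(\omega)\le\log\|\omega\|_2^2\le n$.

**Lemma 6.** *Suppose that $t_0\le t\le\ell^2$. Every output $\omega=\mathcal A\rho$ satisfies*
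$$\frac1J\sum_uH(\omega\|\mathcal R_{C_u}\omega)=O\Big(\frac{1+\Sigma}{\ell^4}\Big).$$

*Proof.* Put $\omega_\theta=\mathcal A^\theta\rho$, $a=\gamma/(2\ell)$ and $\beta=m/J$.

*Step 1: slightly weaker noise.* Let $v_B(\theta)$ be the signal of $B$ in $\mathcal A^\theta$. For a fixed operator $X$, the quantity $\|\mathcal T_\theta X\|_2^2$ is a sum of exponentials in $\theta$ with nonnegative coefficients. It is therefore log-convex, and
$$v_B(\gamma-2a)\le v_B^{1-1/\ell}\,v_B(0)^{1/\ell}.$$
Lemma 2 gives $v_B(0)\le1$. By Hölder's inequality,
$$\sum_{B\in\mathcal B_u}v_B(\gamma-2a)\le\Sigma^{1-1/\ell}n^{1/\ell}\le3(1+\Sigma).$$
Signals are nonincreasing in $\theta$. Hence (2) and Lemmas 2 and 4(a) give
$$H(\mathcal R_{C_u}\omega_\theta)\le A:=6(1+\Sigma)\qquad\text{for all }u\text{ and all }\theta\in[\gamma-2a,\gamma].\tag{8}$$

*Step 2: entropy production.* Put $h(\theta)=H(\omega_\theta)$ and $Q(\theta)=\sum_{i\in\Lambda}H(\omega_\theta\|\mathcal R_i\omega_\theta)$. Since $\mathcal R_i$ commutes with the noise, data processing shows that $Q$ is nonincreasing.

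For $\theta>0$, the state $\omega_\theta$ is positive definite, and its derivative is $-\sum_i(\omega_\theta-\mathcal R_i\omega_\theta)$. Consequently,
$$-h'(\theta)=\sum_i\big[H(\omega_\theta\|\mathcal R_i\omega_\theta)+H(\mathcal R_i\omega_\theta\|\omega_\theta)\big]\ge Q(\theta).\tag{9}$$

For a set $C$, reset its qubits one at a time and apply data processing to each term. This gives
$$H(\omega_\theta\|\mathcal R_C\omega_\theta)=H(\omega_\theta)-H(\mathcal R_C\omega_\theta)\le\sum_{i\in C}H(\omega_\theta\|\mathcal R_i\omega_\theta).$$
Each qubit lies in at most $m$ corridors, so
$$\frac1J\sum_uH(\omega_\theta\|\mathcal R_{C_u}\omega_\theta)\le\beta Q(\theta).\tag{10}$$

*Step 3: a differential inequality.* On $[\gamma-2a,\gamma]$, inequalities (8)–(10) give $h\le A-\beta h'$. Thus $e^{\theta/\beta}(h-A)$ is nonincreasing there. Since $h\le n$ and $a/\beta=\Theta(\ell^4)$,
$$h(\gamma-a)\le A+ne^{-a/\beta}\le A+1 .$$
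By (9) and the monotonicity of $Q$,
$$aQ(\gamma)\le\int_{\gamma-a}^{\gamma}Q(\theta)\,d\theta\le h(\gamma-a)\le A+1 .$$
Substituting into (10) at $\theta=\gamma$ gives the bound $(A+1)\beta/a$. ∎

**Proof of Theorem 1.** By Lemma 3 and $t_0\le t_1$, we may assume that $t_0\le t\le\ell^2$.

Choose $u$ attaining $\Sigma$, with $\mathcal B_u$ nonempty. For each block, choose orthogonal pure states on $B^+$ attaining $v_B$. Let $\psi,\phi$ be their products, with all other qubits in $|0\rangle$. By data processing, (2), Lemma 2 and Proposition 1,
$$K^*\ge D(\mathcal A\psi,\mathcal A\phi)\ge G(\Sigma)-O(\sqrt{\nu_0}).$$

It remains to show that $K^*\le G(\Sigma)+O(\ell^{-3/2})$. If $\Sigma>16\log\ell$, this follows from (3) and $K^*\le1$.

Otherwise, take two outputs $\omega,\omega'$ attaining $K^*$. Apply Lemma 6 to both, and choose $u$ to minimize the sum of the two relative entropies. By Pinsker's inequality, $\mathcal R_{C_u}$ moves each output by $O(\sqrt{\log\ell}/\ell^2)$ in trace distance. By (2) and Proposition 1,
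$$D(\mathcal R_{C_u}\omega,\mathcal R_{C_u}\omega')\le G(\Sigma)+O(\sqrt{\nu_0})+4\ell^{32}\ell^{-35}.$$
The triangle inequality gives the required bound. ∎

**Proof of Theorem 2.** By Lemma 3(b), the hypothesis forces $t\ge t_0$. By Lemma 3(a), we may assume that $t+s\le\ell^2$.

Fix $u$. For $B\in\mathcal B_u$, let $B'$ be its $rs$-neighborhood. In both cases of the theorem, the output of $\mathcal A'$ on $B$ is obtained from the output of $\mathcal A$ on $B'$ by $s$ layers and a unital channel. Lemma 1(a) gives
$$v_B(\mathcal A')\le(1-p)^{2s}\,v_{B'}(\mathcal A).$$

The $rt$-neighborhood of $B'$ lies in $B^+$. Hence the joint marginal of $\mathcal A$ on the sets $B'$ is a product of $\nu_0$-weak channels. Proposition 1 gives
$$G\Big(\sum_Bv_{B'}(\mathcal A)\Big)\le K^*(\mathcal A)+O(\sqrt{\nu_0})\le\operatorname{erf}(x).$$
The sum is therefore at most $8x^2$. This holds for every $u$, so $\Sigma(\mathcal A')\le8(1-p)^{2s}x^2$. Apply Theorem 1 to $\mathcal A'$. ∎

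## D Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Step 1 is correct by Lemma 3 and costs at most $n2^{O(V)}$. In the remaining cases, $t_0\le t\le\ell^2$.

Since $\|\Psi^\dagger\|_{2\to\infty}\le2$, the seminorm $g\mapsto\operatorname{spr}(\mathcal A_B^\dagger g)$ is at most $4\|\mathcal W^\dagger g\|_2$. Projecting an optimal $g$ in (1) onto $Y$ loses at most $4/n$. Moving to the net loses at most another $4/n$. Thus
$$\sqrt{v_B}-8/n\le a_B\le\|\mathcal A_B(\psi_B-\phi_B)\|_2\le\sqrt{v_B}.$$
It follows that $|\hat\Sigma^{1/2}-\Sigma^{1/2}|\le8/\sqrt n$. Both accuracy claims now follow from (3), Theorem 1 and Lemma 5.

The map $\mathcal W$ consists of at least $t/2$ layers followed by a contraction. With $q=2\log(3V)/(\gamma t)\le1$, Lemma 1(b) gives $\sum_j\varsigma_j(\mathcal W)^q\le e$. Hence
$$\dim Y\le en^q=e\,(\log n)^{O((\log n)/t)}.$$
A grid provides a net of size $n^{O(\dim Y)}$, and each matrix computation costs $2^{O(V)}$. This gives the stated running time.

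A standard model reaches Step 2 only if $t>t_1$. In that case,
$$\dim Y\le\exp\big(O((\log n)^{m/(m+1)}\log\log n)\big)=n^{o(1)}.\qquad∎$$

**Proof of Theorem 4.** Step 1 is correct by Lemma 3(a). Assume that $t\le\ell^2$, and put $t'=t-t_0\ge t_0$.

*Truncation.* In $\mathcal A_B^-$, replace each noise channel by the map $P\mapsto z^{|P|}P$. The result is a polynomial $\sum_hz^h\mathcal W_h$ with $\mathcal W_0=\mathcal R$. For complex $z$ with $|z|=1$, every factor contracts the $2$-norm. Cauchy's formula therefore gives $\|\mathcal W_h\|_{2\to2}\le1$. The estimate in Algorithm 2 is
$$\hat\xi_B=\Big\|\sum_{h=1}^{h_0}e^{-\gamma h}\mathcal W_h\Big\|_{2\to2},\qquad\text{so}\qquad|\hat\xi_B-\xi_B|\le\frac1{pn^2}.$$

*Running time.* We count paths as in [19]. The entries of $\mathcal W_h$ are sums over sequences $(P_0,\dots,P_{t'})$ of Pauli strings with $\sum_{s\ge1}|P_s|=h$. Gates are unital and trace preserving. Hence, on a path with nonzero coefficient, the input of a gate is the identity exactly when its output is.

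For $1\le h\le h_0$, all strings on such a path are therefore nontrivial. There are at most $2^{h_0}$ possible sequences $(|P_1|,\dots,|P_{t'}|)$. Some $s\ge1$ has $|P_s|\le h_0/t'$. The number of choices for $s$ and $P_s$ is at most $t'(3V+1)^{h_0/t'}=n^{O(1)}$, because $t'\ge t_0$.

Given $P_j$, each neighboring string has at most $b^{|P_j|}$ possibilities, where $b=4^{(r+1)^m}$. For a fixed sequence of weights, extending from $P_s$ in both directions gives at most $b^{2h_0}$ paths. Thus all contributing paths can be listed in polynomial time. The truncated matrix has polynomially many nonzero entries, so its norm can be computed in polynomial time. There are at most $nJ$ blocks.

*Correctness.* Put $\Xi=\max_u\sum_{B\in\mathcal B_u}\xi_B^2$. The computed value of $\sqrt\Xi$ has error less than one.

By Lemma 1(a) and (c), the first $t_0$ layers on $B^+$ map a difference of states to a traceless operator of $2$-norm at most $4e^{-\gamma s_0}\le\nu_0$. Hence $\Sigma(\mathcal A)\le\nu_0^2\,\Xi$.

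Conversely, a top singular vector gives a Hermitian $g$ with $\|g\|_2=1$ such that $(\mathcal A^-_B-\mathcal R)^\dagger g$ has $2$-norm $\xi_B$. This operator is traceless, so its spread is at least $2\xi_B$. By (1), $\Sigma(\mathcal A^-)\ge4\Xi$.

The answer **fair** therefore implies $\Sigma(\mathcal A)\le\nu_0^2(\ell+1)^2$. The answer **biased** implies $\Sigma(\mathcal A^-)\ge4(\ell-1)^2$. Both models are admissible, so Theorem 1 and (3) finish the proof. ∎

## E Proof of Theorem 5

We use a standard consequence of sparsification [22], the quasi-linear PCP theorem [23] and the linear-size reductions of [24]. Under the Exponential Time Hypothesis, there are constants $d$ and $c_0>0$ with the following property. No algorithm running in time $2^{O(\sqrt N)}$ approximates, within $c_0$, the largest fraction $\chi$ of edges in a cut of an $N$-vertex graph of maximum degree $d$.

To *mix* a row of $k$ qubits, swap qubits $j$ and $j+1$ with probability $j/(j+1)$, for $j=1,\dots,k-1$ in turn. Apart from noise, this pulls $Z_k$ back to $\frac1k\sum_jZ_j$. In the reverse order, it pulls each $Z_j$ back to a combination of single-qubit $Z$ operators in which $Z_k$ has coefficient $1/k$.

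Given a graph with edge set $E\ne\emptyset$, take a $k\times k$ grid with $k=\Theta(\sqrt N)$. Give each vertex $d$ consecutive qubits in a row, called its ports. The last port holds the variable of the vertex. Assign each edge one port at each endpoint, using no port twice. Then run the following circuit.

1. Completely depolarize all qubits except the variables, and mix the ports of each vertex in reverse order.
2. Bring the two ports of every edge next to each other. Any permutation of the grid takes $O(k)$ layers of swaps [25].
3. Apply a CNOT to each such pair, and completely depolarize all qubits except the targets.
4. Mix every row, and then the last column. Measure the corner qubit and discard the rest.

All gates are unital, and the depth is $\Theta(k)$. Evolve the measured observable $Z$ backwards. Its strings have weight one until they reach the CNOT layer, and weight two from there to the input. The noise therefore multiplies them all by the same known factor $e^{-\Theta(k)}$. The resulting input observable is
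$$\frac a{|E|}\sum_{\{i,j\}\in E}Z_iZ_j,$$
where $a=e^{-\Theta(k)}$ is known and $Z_i$ acts on the variable of vertex $i$. Its spread is $2a\chi$. The channel from the grid to the measured qubit is thus $a$-weak, with signal $4a^2\chi^2$.

Place $\lceil a^{-2}\rceil$ disjoint copies in $\mathbb Z^m$. The resulting model has $n=e^{\Theta(\sqrt N)}$ qubits and depth $\Theta(\log n)$. By Proposition 1,
$$K^*=\operatorname{erf}(\chi/\sqrt2)+o(1).$$
The function $\operatorname{erf}(\chi/\sqrt2)$ has derivative bounded below by a positive constant on $[0,1]$. Approximating $K^*$ within a sufficiently small constant in time $n^{O(1)}$ would therefore approximate $\chi$ within $c_0$ in time $2^{O(\sqrt N)}$, a contradiction. ∎
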